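# Sparse Linear Threshold Functions Have No Occam Algorithm in Any Representation, Unless NP = RP

Claude

*Autonomous unpublished manuscript*

## Abstract

Examples labeled by a linear threshold function with few non-zero weights have a very short explanation. We ask whether any short explanation can be found efficiently, whatever its form. Fix $\varepsilon>0$, and suppose that the function uses at most $n^\varepsilon$ of $n$ Boolean features. We prove two limits that hold unless NP = RP. First, given $m=\lfloor n^{1-\varepsilon}\rfloor$ examples, no polynomial-time algorithm can find a consistent hypothesis of at most $m-10$ bits, in any efficiently evaluable representation. Second, however many examples it draws, no such algorithm can find a classifier of any kind that reads at most $n^{1-\varepsilon}$ features and predicts noticeably better than chance.

**Keywords:** linear threshold, feature selection, Occam algorithm, complexity, representation-independent hardness.

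## 1 Introduction

Suppose that points of $\{0,1\}^n$ are labeled by a linear threshold function of *cost* $s$, that is, one with $s$ non-zero input weights. Van Horn and Martinez (1994) bounded the VC dimension of these functions and showed that minimizing the cost, the problem MIN FS, is as hard to approximate as set cover. They pointed out that this leaves the learning question open. A crude approximation, with a factor growing slowly in the number $m$ of examples, would still save examples when $s\ll n$.

Learning needs even less than that. By Occam's razor (Blumer, Ehrenfeucht, Haussler & Warmuth, 1987), any consistent hypothesis of $\mathrm{poly}(s,\log n)\,m^\alpha$ bits will do, for a fixed $\alpha<1$. It may be a multi-layer net, a tree or a program. We call a polynomial-time procedure that finds one an *Occam algorithm*.

Later hardness results concern linear solutions. Amaldi and Kann (1998) excluded a factor $2^{\log^{1-\varepsilon}n}$ for minimizing the number of non-zero variables, unless NP has quasi-polynomial algorithms. Hair and Sahai (2026) proved that the sparsest non-zero solution of a homogeneous system over any field is NP-hard to approximate within $n^{1-\varepsilon}$. A change of representation can remove hardness of this sort (Pitt & Valiant, 1988). Indeed, in our setting a greedy algorithm finds $O(s\log m)$ features that distinguish every positive training example from every negative one (Almuallim & Dietterich, 1994).

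We show that no change of representation helps. For every $\varepsilon>0$, unless NP = RP, polynomial-time learners for targets of cost $n^\varepsilon$ are limited as follows:

- They cannot fit $m=\lfloor n^{1-\varepsilon}\rfloor$ examples with a hypothesis of at most $m-10$ bits. In particular there is no Occam algorithm.
- They cannot beat random guessing by an inverse polynomial with any classifier that reads $n^{1-\varepsilon}$ features, or that has $n^{1-\varepsilon}$ bits.
- If they satisfy pure differential privacy, they need $\Omega(n^{1-\varepsilon})$ examples, whatever the form or size of their hypotheses.

The closest earlier result is that of Hirahara (2022). He used secret sharing to prove that finding a short consistent program is NP-hard under randomized reductions, with a gap of $n^{1/(\log\log n)^{O(1)}}$. We also use secret sharing. Our gap is $n^\varepsilon$ against $n^{1-\varepsilon}$, and our short program is a single threshold unit with polynomially bounded weights.

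Section 2 constructs linear systems that have no sparse solution even approximately and modulo 1. Section 3 turns these systems into learning problems, and uses only the statement of Theorem 1.

## 2 The complexity of sparse approximate solutions

Let $\mathbb T=\mathbb R/\mathbb Z$. For $z\in\mathbb T$ we write $|z|$ for the distance to the nearest integer.

**Theorem 1** *For every $\varepsilon>0$ there is a polynomial-time algorithm that maps a 3CNF formula $\varphi$ to a matrix $G$ with entries in $\{0,\pm1\}$ and $N\ge|\varphi|$ columns, with the following properties.*

1. *If $\varphi$ is satisfiable, then $Gw=0$ for some $w\in\{0,1\}^N$ with $w_1=1$ and at most $N^\varepsilon$ ones.*
2. *Otherwise, every $w\in\mathbb T^N$ with at most $N^{1-\varepsilon}$ non-zero entries satisfies $|w_1|\le N^{900}\max_j|(Gw)_j|$.*

The systems consist of tables tied together by marginal equations, as in Dinur, Kindler, Raz and Safra (2003). Following a largest table through nearly injective restrictions is the strategy of Hair and Sahai (2026). Their theorem is about exact solutions over fields, whereas we need the polynomial tolerance in part 2. We obtain it with a different family of tables, and by measuring a table with a concave norm instead of counting its entries.

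### 2.1 Preliminaries

By the PCP theorem (Arora, Lund, Motwani, Sudan & Szegedy, 1998), we may assume that if $\varphi$ is unsatisfiable then every assignment falsifies a fixed positive fraction of its clauses. Adding unused variables, we let $\varphi$ have $\ell$ variables and at most $\ell$ clauses, where $\ell$ is at least the original input length. We take $\ell$ sufficiently large throughout.

Write lg for $\log_2$. Fix an integer $a\ge5/\varepsilon$ and put

$$\rho=\lceil\lg\ell\rceil,\quad k=4000a\rho,\quad \kappa=4k,\quad \lambda=\lceil\sqrt\rho\,\rceil,\quad M=\lambda^{12},\quad \delta=\rho^{-200}.$$

Thus $\rho^6\le M\le\rho^7$. The next result is Theorem 3.3 of Guruswami, Umans and Vadhan (2009).

**Theorem 2** *Let $E$ be irreducible of degree $t$ over $\mathbb F_q$, and let $H,v$ be positive integers. For $r\in\mathbb F_q$ and a polynomial $f$ of degree less than $t$, put $\Gamma_r(f)=\big((f^{H^i}\bmod E)(r)\big)_{0\le i<v}$. Every set $Z$ of at most $H^v$ such polynomials satisfies*

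$$\sum_r|\Gamma_r(Z)|\ge\big(q-(t-1)(H-1)v\big)|Z|.$$

**Lemma 3** *Let $b,t,j$ be positive integers, let $0<\zeta<1$, and put $D_0=(2tj/\zeta)^{b+1}$. In time polynomial in $D_0$ one can construct at most $D_0$ linear maps $h_r$ from $\mathbb F_2^t$ to a space with at most $D_0\,2^{(1+1/b)j}$ elements, such that the average of $|h_r(Z)|$ over $r$ is at least $(1-\zeta)|Z|$ whenever $|Z|\le2^j$.*

Proof. In Theorem 2 take $u=\lceil\lg(tj/\zeta)\rceil$, $H=2^{bu}$, $q=2^{(b+1)u}$ and $v=\lceil j/(bu)\rceil$, and restrict to polynomials with coefficients in $\mathbb F_2$. The maps are linear because $H$ is a power of 2. The polynomial $E$ can be found deterministically (Shoup, 1990). □

**Definition 1** *A family of maps $g_r$ has* loss *$\zeta$ if the following holds. Give non-negative masses to at most $2^k$ distinct pairs $(u,z)$, where $z$ is in the domain of the maps and $u$ is arbitrary. Then for some $r$, the map $(u,z)\mapsto(u,g_r(z))$ is injective on a subset that holds all but a fraction $\zeta$ of the mass.*

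**Lemma 4** *In polynomial time one can construct linear maps $h_r:\mathbb F_2^M\to\mathbb F_2^\kappa$ and $\kappa\times\kappa$ matrices $S_r$, for $1\le r\le D\le\rho^{420}$, with the following properties. Short inputs are padded with zeros.*

1. *The maps $h_r$ have loss $\delta$.*
2. *On matrices $Z$ with at most $M$ rows and $b\le M/\kappa$ columns, the maps $Z\mapsto h_{r'}(h_rZ)$ have loss $(b+1)\delta$. Here the matrix $h_rZ$ is read as a vector.*
3. *The maps $(z,z')\mapsto z+S_rz'$ on $\mathbb F_2^\kappa\times\mathbb F_2^\kappa$ have loss $\delta$.*

Proof. Apply Lemma 3 with parameters $1,M,k,\delta$. The outputs have at most $3k$ bits, and we pad them to $\kappa$ bits.

Let $\pi$ be the distribution of $z$ under the normalized masses. For each value of $h_r$, keep a most likely $z$ mapped to it. The mass kept is

$$\int_0^1|h_r(\{z:\pi(z)>\theta\})|\,d\theta,$$

whose average over $r$ is at least $1-\delta$. This proves part 1.

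For part 2, do the same with each column. By a union bound, some $r$ keeps all the columns for all but a fraction $b\delta$ of the mass. Then apply part 1 to choose $r'$.

For part 3, restrict the $h_r$ to $\mathbb F_2^{2\kappa}$ and identify this space with a field. If $f$ is a non-zero linear form and $\gamma$ is a random field element, then $v\mapsto f(\gamma v)$ is a uniformly random form. It vanishes on $\mathbb F_2^\kappa\times0$ with probability $2^{-\kappa}$. The row spaces of the $h_r$ contain fewer than $D2^{3k}\le2^\kappa$ non-zero forms. Exhaustive search therefore finds a $\gamma\ne0$ for which none of them vanishes there.

Write $h_r(\gamma\cdot(z,z'))=A_rz+B_rz'$. By the choice of $\gamma$, every combination of rows that annihilates $A_r$ also annihilates $B_r$. Hence $B_r=A_rS_r$ for some $S_r$. So $z+S_rz'$ determines $h_r(\gamma\cdot(z,z'))$, and part 1 applies. □

### 2.2 Tables and their masses

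For $z\in\mathbb T$ put $\|z\|=|z|^{1/2}$. Both $\|\cdot\|$ and $\|\cdot\|^2$ obey the triangle inequality.

**Definition 2** *A* view *is a linear space $U$ of linear forms on $\mathbb F_2^\ell$. A* label *of $U$ is a linear map $U\to\mathbb F_2$. We write $U\vee U'$ for the span of two views. A form, or a linear map on $\mathbb F_2^\ell$, also stands for the view spanned by its rows.*

Every assignment gives a label to every view. If $U\subseteq U'$, each label of $U'$ restricts to a label of $U$, of which it is an *extension*.

**Definition 3** *A* weighting *of a family of views gives a weight $w_y\in\mathbb T$ to each label $y$ of each view. The* mass *of $y$ is $\|w_y\|$, and $\mu(U)$ is the total mass of the labels of $U$. For $U\subseteq U'$, the* defect *of a label $y$ of $U$ is $\|w_y-\sum_{y'}w_{y'}\|$, where $y'$ ranges over its extensions to $U'$.*

*The weighting is $\tau$-admissible if every view has at most $2^k$ non-zero weights and mass at most $\tau/\delta$, and for every pair $U\subseteq U'$ the defects sum to at most $\tau$.*

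Fix a $\tau$-admissible weighting. For $U\subseteq U'$ and each label $y$ of $U$, fix an extension $y^{U'}$ of largest mass. Let $\mathrm{top}(U',U)$ be the total mass of these extensions.

**Lemma 5** *For $U\subseteq U'$ in the family,*

$$2\,\mathrm{top}(U',U)-\mu(U')-\tau\;\le\;\mu(U)\;\le\;\frac{\mathrm{top}(U',U)+\mu(U')}2+\tau\;\le\;\mu(U')+\tau .$$

Proof. Suppose the extensions of $y$ have total mass $\omega$ and largest mass $\nu$. Then

$$2\nu-\omega\le\Big\|\sum_{y'}w_{y'}\Big\|\le\Big(\sum_{y'}\|w_{y'}\|^2\Big)^{1/2}\le\sqrt{\nu\omega}\le\frac{\nu+\omega}2 .$$

Sum over $y$ and allow for the defects. □

The first inequality says that a nearly injective restriction preserves mass. This is familiar from sparse recovery (Berinde, Gilbert, Indyk, Karloff & Strauss, 2008). The second says that splitting a weight among several extensions increases mass, and has the following consequence.

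**Lemma 6** *Let $U\subseteq U'\subseteq U''$ be in the family, and suppose $\mu(U'),\mu(U'')\le\mu(U)+x\tau$.*

1. *For every set $Y$ of labels of $U$, the mass of $\{y^{U'}:y\in Y\}$ is at least the mass of $Y$ minus $(2x+3)\tau$.*
2. *The labels $y$ of $U$ for which $y^{U''}$ does not extend $y^{U'}$ have total mass at most $(4x+6)\tau$.*

Proof. Let $R'(y)$ be the mass of the extensions of $y$ to $U'$ other than $y^{U'}$, and define $R''(y)$ likewise. Lemma 5 gives $\sum_yR'(y)\le(2x+2)\tau$, and the same for $R''$. The mass of $y$ is at most the mass of $y^{U'}$, plus $R'(y)$, plus its defect. This gives part 1.

If $y^{U''}$ does not extend $y^{U'}$, then every extension of $y^{U'}$ to $U''$ is counted in $R''(y)$. The mass of $y^{U'}$ is then at most $R''(y)$ plus its defect for $U'\subseteq U''$. These labels $y^{U'}$ have total mass at most $(2x+3)\tau$, and part 1 finishes the proof. □

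### 2.3 Moving mass between views

Let $f=(f_1,\dots,f_t)$ be a list of forms, with $t\le M$. A *map over $f$* is a linear map $\sum_jv_jf_j$, given together with its coefficient vectors $v_j$.

**Definition 4** *An* absorber *over $f$ with* slack *$\beta$ consists of a non-empty set $\mathcal C$ of maps over $f$ with $\kappa$ rows, called* cores*, and a set $\mathcal F$ of views. We require that $\mathcal F$ contain $C$ and $C\vee f_j$ for all $C\in\mathcal C$ and all $j$. We also require that*

$$\max_{C\in\mathcal C}\mu(E\vee C)\ge\max_{F\in\mathcal F}\mu(E\vee F)-\beta\tau$$

*for every view $E$ and every $\tau$-admissible weighting of a family containing all the views $E\vee F$.*

A single form has an absorber with one core, one view and slack 0. Two operations build larger ones. The first uses a sum that can be updated one term at a time, as in incremental hashing (Bellare & Micciancio, 1997).

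**Lemma 7** *Let $(\mathcal C_i,\mathcal F_i)$, $1\le i\le\lambda$, be absorbers with slack $\beta$, and let $f$ be the concatenation of their lists. Take as cores all maps $C=\sum_iS_{r_i}C_i$ with $C_i\in\mathcal C_i$, and write $C_{-i}$ for this sum without its $i$th term. Take as views all $C$, all $C\vee f_j$, and all $C_{-i}\vee F$ with $F\in\mathcal F_i$. This is an absorber over $f$ with slack $\beta+4$.*

Proof. Start at a view where $\mu(E\vee\cdot)$ is largest. If it is a core we are done. If it is $C\vee f_j$, with $f_j$ from the $i$th list, pass to the larger view $C_{-i}\vee C_i\vee f_j$. This loses at most $\tau$, by Lemma 5.

We are now at a view $C_{-i}\vee F$. The $i$th absorber, applied with $E\vee C_{-i}$ in place of $E$, leads to $C_{-i}\vee C_i'$ for some $C_i'\in\mathcal C_i$. This loses at most $\beta\tau$.

Put $U'=E\vee C_{-i}\vee C'_i$. By Lemma 4(3), some view $U=E\vee(C_{-i}+S_rC_i')$ has $\mathrm{top}(U',U)\ge\mu(U')-\tau$. Lemma 5 gives $\mu(U)\ge\mu(U')-3\tau$. □

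This operation multiplies the number of cores. The second operation replaces them by any family of small loss.

**Lemma 8** *Let $(\mathcal C,\mathcal F)$ be an absorber over $f$ with slack $\beta$. Let $g_r:\mathbb F_2^t\to\mathbb F_2^\kappa$ be linear maps with loss $M\delta$. Let $\mathcal A$ be a set of maps over $f$, each with at most $2\kappa$ rows, that includes all the $g_rf$. For $A=\sum_iv_if_i$ write $A^j=\sum_{i\le j}v_if_i$. Let $\mathcal F'$ consist of the views*

$$A^j\vee F\quad(A\in\mathcal A\cup\mathcal C,\ 0\le j\le t,\ F\in\mathcal F),\qquad A\ \text{ and }\ A\vee f_j\quad(A\in\mathcal A,\ 1\le j\le t).$$

*Then $(\{g_rf\},\mathcal F')$ is an absorber with slack $200M^2(\beta+1)$.*

Proof. Let $\mu^*=\max_{F\in\mathcal F'}\mu(E\vee F)$ and $x=(M+1)(\beta+1)$.

We first find an old core of nearly maximal mass. Every view in $\mathcal F'$ lies inside one of the form $A^j\vee F$, so we can start at such a view after losing at most $\tau$. The old absorber, applied with $E\vee A^j$, leads to $A^j\vee C$ for some $C\in\mathcal C$ and loses at most $\beta\tau$. If $j>0$, pass to the larger view $A^{j-1}\vee(C\vee f_j)$, losing at most $\tau$, and repeat. We end with a core $C\in\mathcal C$ such that $U=E\vee C$ has $\mu(U)\ge\mu^*-x\tau$. Lemma 6 now applies to all views $E\vee F$, $F\in\mathcal F'$, that contain $U$.

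Next we decode the labels of $U$. For such a label $y$, let $z_j(y)$ be the value that $y^{U\vee f_j}$ gives to $f_j$. This defines $z(y)\in\mathbb F_2^t$. Fix $A=\sum_iv_if_i$ in $\mathcal A\cup\mathcal C$, and put

$$U_j=U\vee A^j,\qquad U'_j=U\vee A^{j-1}\vee f_j.$$

Call $y$ *good for $A$* if, for every $j\ge1$, the label $y^{U'_j}$ extends each of $y^{U_{j-1}}$, $y^{U_j}$ and $y^{U\vee f_j}$. By Lemma 6(2), the other labels have mass at most $3M(4x+6)\tau$. If $y$ is good for $A$, induction on $j$ shows that $y^{U_j}$ gives $A^j$ the value $\sum_{i\le j}v_iz_i(y)$.

Take $A=C$. Then $U_t=U$, so $z(y)$ determines the value of $y$ on $C$. Hence $y\mapsto(y|_E,z(y))$ is injective on the labels that are good for $C$. By Definition 1, there is an $r$ such that $y\mapsto(y|_E,g_rz(y))$ is injective on these labels once mass at most $M\tau$ is discarded. Put $A=g_rf$, and discard also the labels that are not good for $A$.

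For the remaining $y$, the labels $y^{U\vee A}$ have distinct restrictions to $E\vee A$. By Lemma 6(1), and since $x\ge2$,

$$\mathrm{top}(U\vee A,E\vee A)\ge\mu^*-\big(x+6M(4x+6)+M+2x+3\big)\tau\ge\mu^*-47Mx\tau .$$

We have $\mu(U\vee A)\le\mu^*$, so Lemma 5 gives $\mu(E\vee A)\ge\mu^*-95Mx\tau$. Finally, $95Mx\le200M^2(\beta+1)$. □

**Lemma 9** *Let $f$ have at most $M$ forms, and let $g_r$ and $\mathcal A$ be as in Lemma 8, with $|\mathcal A|\le D^2+1$. In polynomial time one can construct an absorber over $f$ with cores $g_rf$ and slack $\rho^{169}$. It has $\ell^{o(1)}$ views, each of dimension at most $148k$, and they include the members of $\mathcal A$.*

Proof. Pad $f$ with zero forms to length $\lambda^{12}$. Starting from single forms, carry out twelve rounds. In each round, merge groups of $\lambda$ absorbers by Lemma 7 and then apply Lemma 8. In the first eleven rounds use the maps $h_r$, with $\mathcal A$ consisting of the new cores. In the last round use the given $g_r$ and $\mathcal A$.

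Each merge creates at most $D^{2\lambda}=\ell^{o(1)}$ cores. So each round multiplies the number of views by $\ell^{o(1)}$. It adds at most $3\kappa$ to their dimension, and multiplies $\beta+5$ by at most $201M^2$. The final dimension is at most $1+36\kappa\le148k$. The final slack is at most $5(201M^2)^{12}\le\rho^{169}$. □

### 2.4 The views of a formula

Call a label of $U$ *legal* if it falsifies no clause whose variables all belong to $U$.

**Lemma 10** *In polynomial time one can construct a family $\mathcal U$ of at most $\ell^{1262}$ views, of dimension at most $148k$ and including the zero view, with the following property. If $\varphi$ is unsatisfiable, there is no weighting supported on legal labels that has $\mu^*=\max_U\mu(U)>0$ and is $\delta\mu^*$-admissible.*

Proof. We shorten the assignment repeatedly while carrying along a few linear forms in it. The inner-product argument of Bootle, Cerulli, Chaidos, Groth and Petit (2016) folds vectors in a similar way.

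Let $d=\lceil\lg\ell/\lg\rho\rceil$ and $B=\kappa\rho$. For each sequence $\sigma\in\{1,\dots,D\}^j$ with $j\le d$ we define a linear map $\Phi_\sigma$ with $\kappa\rho^{d-j}$ rows. For the empty sequence it is the assignment itself, padded with zeros. If $j<d$, arrange $\Phi_\sigma$ as a matrix $X_\sigma$ of forms with $B$ rows, and put $\Phi_{\sigma r}=h_rX_\sigma$.

A *node* of level $j$ will be a pair $(\sigma,A)$. Here $\sigma$ has length $j$, and $A$ is a linear function of $\Phi_\sigma$ with at most $2\kappa$ rows. The nodes of level 0 are as follows. For each sequence $\pi$ of length $d$, we take $A$ to be $\Phi_\pi$ alone, or $\Phi_\pi$ together with one variable, or $\Phi_\pi$ together with the variables of one clause.

Let $(\sigma,A)$ have level less than $d$. Each row of $A$ can be written as $\sum_{i\le B}(X_\sigma t_i)_i$ for suitable vectors $t_i$. Let $T$ have all these vectors, at most $2\kappa B$ of them, as its columns. Let $f$ list the entries of $X_\sigma T$. It has at most $2\kappa B^2\le M$ forms, and $A$ is a map over $f$. The *children* of the node are

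$$\big(\sigma r,\ h_{r'}(h_rX_\sigma T)\big),\qquad 1\le r,r'\le D .$$

Their maps are linear functions of $\Phi_{\sigma r}$, as required. By Lemma 4(2), as functions of $f$ they have loss at most $M\delta$. Lemma 9 therefore gives the node an absorber whose cores are the maps of its children and whose views include $A$.

Let $\mathcal U$ consist of the zero view and the views of all these absorbers. Since $D^d\le(\rho\ell)^{420}$, there are at most $3\ell(d+1)D^{3d}\le\ell^{1261+o(1)}$ nodes. This gives the bound on $|\mathcal U|$.

Suppose a weighting as in the statement exists, and put $\tau=\delta\mu^*$. By Lemma 5, some view in the absorber of some node has mass at least $\mu^*-\tau$. Apply Definition 4 with $E=0$ to move to a child, then to a child of that child, and so on to level $d$. The view of a node $(\pi,A)$ of level $d$ lies inside $U=\Phi_\pi$. Hence

$$\mu(U)\ge\mu^*-x\tau,\qquad\text{where } x=d\rho^{169}+2\ \text{ and so }\ x\delta=o(1).$$

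For a label $y$ of $U$, let $\alpha_y$ assign to each variable $v$ the value it has under $y^{U\vee v}$. Fix a clause, and let $U''$ be the span of $U$ and its variables. By Lemma 6, outside a set of $y$ of mass at most $(14x+21)\tau$, the label $y^{U''}$ has non-zero weight and agrees with $\alpha_y$ on the clause. Such a label is legal, so $\alpha_y$ satisfies the clause.

Choose $y$ with probability proportional to its mass. Then $\alpha_y$ falsifies an expected fraction $o(1)$ of the clauses. This is impossible if $\varphi$ is unsatisfiable. □

### 2.5 Widening the gap

Put $s_0=\ell^{1300}$ and $L=2^{148k}$. We define a homogeneous system called the *gadget*.

It has a variable $w_y$ for each legal label $y$ of each view in $\mathcal U$. Illegal labels have weight 0. The variable of the zero view is the *root*. For each pair $U\subsetneq U'$ and each label $y$ of $U$, an equation says that $w_y$ is the sum of the weights of its extensions.

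The gadget also has *output tables*. For each $U\in\mathcal U$ and each integer $j$ with $k\le j\le148k$, take the maps of Lemma 3 with parameters $a,\ 148k,\ j+5,\ 2^{-8}$. They act on the labels of $U$, written in a basis. Each map gets a table of *rank* $j$, with one variable per element of its target space. An equation sets this variable equal to the sum of the weights of the labels mapped to it.

The views and output tables together number at most $s_0$. A table of rank $j$ has at most $s_02^{(1+1/a)j}$ variables. A satisfying assignment gives a $0/1$ solution with root 1 and a single one in each view and each table.

We use the word mass for $\|\cdot\|$ of any variable. The *residual* of an equation is $\|\cdot\|$ of the difference between its sides.

**Lemma 11** *Let $\varphi$ be unsatisfiable and $\eta=2^{-450k}$. Give the variables values in $\mathbb T$ such that the root has mass $\nu>0$ and every residual is at most $\eta\nu$. Then some output table, of rank $j$ say, has at least $2^{j-1}$ variables of mass at least $\eta\nu$.*

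Proof. Let $\theta=\delta/(4L)$, and note that $\eta\le\theta/(4L^2)$. Suppose every view has fewer than $2^k$ labels of mass at least $\theta\nu$. Replace all smaller weights by zero. For each pair of views the defects then sum to at most $L\eta\nu+2L\theta\nu\le\delta\nu$. The zero view still has mass $\nu$, so this contradicts Lemma 10.

Thus some view has at least $2^k$ labels of mass at least $\theta\nu$. Order its labels by decreasing mass. Let $\nu_j$ be the mass of label number $2^j$, or 0 if there is none. Choose $j\ge k$ to maximize $4^j\nu_j$. Then $j\le148k$ and $\nu_j\ge\theta\nu/L^2\ge4\eta\nu$. The labels after the first $2^{j+5}$ have total mass at most

$$\sum_{i\ge j+5}2^i\nu_i\le\sum_{i\ge j+5}2^{2j-i}\nu_j=2^{j-4}\nu_j .$$

By Lemma 3, in some table of rank $j$ at most $2^{j-2}$ of the first $2^{j+5}$ labels share their image with another of them. At most $2^{j-3}$ images receive mass more than $\nu_j/2$ from the later labels. So at least $2^{j-1}$ of the first $2^j$ labels have images of neither kind. The output variables of these images have mass at least $\nu_j/2-\eta\nu\ge\eta\nu$. □

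Proof of Theorem 1. Let $J=148a$ and $P=2^{Jk}$. Then $L=P^{1/a}$ and $s_0^{3J}\le P^{1/a}$.

We build a tree of gadgets. Begin with the variable $w_1$, of *height* 0, and make it the root of a copy of the gadget. An output variable of rank $j$, in a copy whose root has height $x$, has height $x+j$. Every output variable of height less than $Jk$ becomes the root of a new copy. Ranks are at least $k$, so the tree has at most $J$ levels of copies. Let $G$ be the matrix of all the equations.

An output variable is specified by at most $J$ tables and a position in each. Its height is at most $(1+1/a)Jk$. So there are at most $Js_0^{2J}P^{(1+1/a)^2}$ output variables. Likewise there are at most $1+Js_0^{2J}P^{1+1/a}$ copies, each with at most $s_0L$ other variables. The total is at most $N=P^{1+4/a}$. We pad $G$ with zero columns to this number, which is polynomial in $\ell$.

If $\varphi$ is satisfiable, put $w_1=1$. Use the $0/1$ solution in each copy whose root is 1, and zeros elsewhere. This takes at most $Js_0^J\le N^\varepsilon$ ones.

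Now let $\varphi$ be unsatisfiable. Suppose that $w_1\ne0$ and that all residuals are at most $\eta^J\|w_1\|$. Call $w_1$ *active*, at level 0, and call an output variable of level $i$ active if its mass is at least $\eta^i\|w_1\|$. We claim that an active variable of level $i$ and height $x$ has at least $2^{Jk-x-(J-i)}$ non-zero variables at or below it.

This is clear if $x\ge Jk$. Otherwise $i<J$, and Lemma 11 supplies $2^{j-1}$ active variables of level $i+1$ and height $x+j$. The claim follows by downward induction on $i$.

Hence $w$ has at least $P/2^J>P^{1-1/a}\ge N^{1-\varepsilon}$ non-zero entries. For a vector with at most $N^{1-\varepsilon}$ non-zero entries, $\|w_1\|$ is therefore at most $\eta^{-J}=P^{450}$ times the largest residual. Squaring gives part 2. □

## 3 The complexity of finding a small hypothesis

**Definition 5** *A* hypothesis *is a function $h:\{0,1\}^n\to\{\pm1\}$. Its* advantage *on a distribution of examples $(x,y)$, with $y=\pm1$, is $\mathbf E[y\,h(x)]$. A* representation *is a polynomial-time algorithm that computes a value $h_\sigma(x)=\pm1$ from a bit string $\sigma$ and a point $x$. The* length *of $h_\sigma$ is the length of $\sigma$.*

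Our main result produces a family of distributions indexed by a bit string $u$, which we call the *key*.

**Theorem 12** *Fix $0<\varepsilon<1$ and $c\ge1$. There is a polynomial-time algorithm that maps a 3CNF formula $\varphi$ to a number $n\ge|\varphi|$ and a circuit that, given a key $u$, samples a distribution $\mathcal D_u$ on $\{0,1\}^n\times\{\pm1\}$. These have the following properties.*

1. *If $\varphi$ is satisfiable, then for each $u$ some linear threshold function of cost at most $n^\varepsilon$, with integer weights of size $n^{O(1)}$, classifies every example of $\mathcal D_u$ correctly.*
2. *If $\varphi$ is unsatisfiable, then for each $u$ every hypothesis that depends on at most $n^{1-\varepsilon}$ features has advantage at most $n^{-c}$.*
3. *If $\varphi$ is unsatisfiable, then every hypothesis has advantage at most $n^{-c}$ for all but a fraction $2^{-n^{1-\varepsilon}}$ of the keys.*

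Proof. Apply Theorem 1 with $\varepsilon/5$. Let $G$ have $R$ rows and $N$ columns, and put $K=\lfloor N^{1-\varepsilon/5}\rfloor$ and $\gamma=N^{-2c}/3$. Let $W$ be the least power of 2 with $W\ge32N^{900}/\gamma$. Let $p$ be the least positive integer such that $Q=2^p$ exceeds $2(RNpW+1)$. Then $p=O(\log N)$.

*Sharing the label.* We use linear secret sharing over the integers (Damgård & Thorbek, 2006). Choose $y=\pm1$ uniformly. Independently choose $r_1,\dots,r_R$, each a sum of $Np$ independent uniform elements of $\{0,\dots,W-1\}$. Put

$$z=G^{\mathsf T}r+y\,e_1\in\mathbb Z^N ,$$

where $e_1$ is the first unit vector. Each $z_i$ lies strictly between $-Q/2$ and $Q/2$, and we write it with $p$ bits in two's complement. Call the resulting $Np$ bits the *shares*.

If $\varphi$ is satisfiable, the vector $w$ of Theorem 1 gives $w\cdot z=y$. So $y$ is a linear function of at most $pN^{\varepsilon/5}$ shares, with integer weights of size at most $Q$.

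*Polynomials in the shares.* Let $\varphi$ be unsatisfiable. We claim that

$$\mathbf E[y\,\psi]\le\gamma \tag{1}$$

for every real polynomial $\psi$ of degree at most $K$ in the shares that maps $\{0,1\}^{Np}$ into $[-1,1]$.

Regard $\psi$ as a function on $(\mathbb Z/Q\mathbb Z)^N$ and expand it as

$$\psi(z)=\sum_w\hat\psi(w)\,e^{2\pi i\,w\cdot z},\qquad w\in(Q^{-1}\mathbb Z/\mathbb Z)^N .$$

Each monomial of $\psi$ involves at most $K$ of the integers $z_i$. So $\hat\psi(w)=0$ unless $w$ has at most $K$ non-zero entries. By Parseval's identity, the absolute values of the coefficients sum to at most $Q^{N/2}$.

For an integer $t$, put $F(t)=\mathbf E_r\,\psi(G^{\mathsf T}r+te_1)$. This lies in $[-1,1]$, and

$$F(t)=\sum_w\hat\psi(w)\,e^{2\pi i\,w_1t}\prod_j\mathbf E\,e^{2\pi i(Gw)_jr_j}.$$

At frequency $\omega\in\mathbb T$, a uniform element of $\{0,\dots,W-1\}$ has Fourier coefficient of modulus at most $1/(2W|\omega|)$. So the product has modulus at most $2^{-Np}$ whenever $|(Gw)_j|\ge1/W$ for some $j$. Dropping all such terms changes $F$ by at most $2^{-Np/2}$.

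By Theorem 1, every remaining term has $|w_1|\le\xi$, where $\xi=\gamma/32$. Representing each $w_1$ in $[-\xi,\xi]$, we obtain a trigonometric polynomial $F_0$ on the real line. Bernstein's inequality states that $\sup|F_0'|\le2\pi\xi\sup|F_0|$. Every real number is within $1/2$ of an integer, so

$$\sup|F_0|\le1+2^{-Np/2}+\pi\xi\sup|F_0|.$$

Hence $\sup|F_0|\le2$, and

$$\mathbf E[y\psi]=\frac{F(1)-F(-1)}2\le4\pi\xi+2^{-Np/2}\le\gamma .$$

This proves (1).

*Hiding the shares.* The last step is the pattern-matrix construction of Sherstov (2011). Let $b$ be the least power of 2 with $\sqrt b\ge8eNp/K$. There are $n=Npb$ features, in $Np$ blocks of size $b$. The key $u$ names one position $u_i$ in each block $i$. An example of $\mathcal D_u$ has label $y$, has share $i$ in position $u_i$ of block $i$, and has independent fair bits everywhere else.

For large $N$ we have $N\le n\le N^{1+3\varepsilon/5}$. It follows that $K\ge n^{1-\varepsilon}$, that $pN^{\varepsilon/5}\le n^\varepsilon$, and that $3\gamma\le n^{-c}$. This gives part 1.

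For part 2, average the hypothesis over the fair bits. The result is a function of at most $K$ shares, so (1) applies.

For part 3, fix $h$, and let $\mathcal K$ be the set of keys on which its advantage exceeds $3\gamma$. Suppose that $\mathcal K$ contains at least a fraction $2^{-K}$ of all keys. Let $\phi$ be the function of the shares obtained by averaging $h$ over $u\in\mathcal K$ and over the fair bits. It takes values in $[-1,1]$, and $\mathbf E[y\phi]>3\gamma$.

Now use Fourier expansions on the Boolean cube. For a set $I$ of blocks, let $u_I$ be the set of positions that $u$ names in them. Then $\hat\phi(I)$ is the average of $\hat h(u_I)$ over $u\in\mathcal K$. Comparing with a uniform key and using Parseval's identity, we find

$$|\hat\phi(I)|\le2^K\big(\mathbf E_u\,\hat h(u_I)^2\big)^{1/2}\le2^Kb^{-|I|/2}.$$

Therefore

$$\sum_{|I|>K}|\hat\phi(I)|\le2^K\sum_{j>K}\Big(\frac{eNp}{j\sqrt b}\Big)^j\le2^K\sum_{j>K}8^{-j}\le4^{-K}.$$

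So $\phi$ is within $4^{-K}$ everywhere of a polynomial of degree at most $K$ that is bounded by 2. By (1), $\mathbf E[y\phi]\le2\gamma+4^{-K}\le3\gamma$, a contradiction. □

Recall that an algorithm is *1-differentially private* if replacing one example, in any input, changes the probability of every set of outputs by at most a factor $e$.

**Corollary 13** *Fix $0<\varepsilon<1$, $c\ge1$ and any representation. Suppose the examples are promised to be labeled by a linear threshold function on $\{0,1\}^n$ of cost at most $n^\varepsilon$. Unless* NP = RP*, no randomized polynomial-time algorithm does any of the following with probability at least $2/3$.*

1. *Given $m=\lfloor n^{1-\varepsilon}\rfloor$ examples, return a consistent hypothesis of length at most $m-10$.*
2. *Given access to random examples from an arbitrary distribution, return a hypothesis of advantage at least $n^{-c}$ that reads only a listed set of at most $n^{1-\varepsilon}$ features, or that has length at most $n^{1-\varepsilon}-10$.*
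3. *Given $m\le n^{1-\varepsilon}/2$ random examples from an arbitrary distribution, return a hypothesis of any length with advantage at least $n^{-c}$, while being 1-differentially private.*

Proof. Given $\varphi$, apply Theorem 12 with $c+1$ in place of $c$. Choose a random key and run the algorithm on examples from $\mathcal D_u$, stopping it at its time bound. Reject if the output violates the stated size limit. In case 1, accept if it is consistent. In cases 2 and 3, estimate its advantage to within $n^{-c}/4$ from fresh examples, and accept if the estimate is at least $n^{-c}/2$.

A satisfiable formula is accepted with probability at least $2/3-o(1)$. Suppose that $\varphi$ is unsatisfiable. Call a hypothesis *useful* for $u$ if its advantage on $\mathcal D_u$ exceeds $n^{-c-1}$.

In case 1, a fixed hypothesis is useful with probability at most $2^{-m}$. If it is not useful, it is consistent with probability at most $((1+n^{-2})/2)^m\le2\cdot2^{-m}$. There are fewer than $2^{m-9}$ strings of length at most $m-10$. So we accept with probability at most $3\cdot2^{-9}$.

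In case 2, no hypothesis on so few features is useful. By a union bound, some hypothesis of the stated length is useful with probability at most $2^{-9}$.

In case 3, fix any list of $m$ examples, independently of $u$. On that list the output is useful for $u$ with probability at most $2^{-n^{1-\varepsilon}}$. By privacy, the probability on the real examples is at most $e^m$ times as large, which is $o(1)$.

In each case NP $\subseteq$ BPP, and this implies NP = RP (Ko, 1982). □

Part 1, with $\varepsilon$ small, excludes every Occam algorithm. On the satisfiable instances a hypothesis of $O(n^\varepsilon\log n)$ bits exists, yet it is hard to save ten bits over the number of labels.

Part 2 covers every method that selects features and then trains a classifier on them. It covers neural nets of any depth and activation function with at most $n^{1-\varepsilon}$ non-zero weights. It also covers every learner that predicts from a final memory state of the stated length. Its bound on the number of features has the best possible exponent, since linear programming learns the target using all $n$.

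Part 2 also settles the possibility raised by Van Horn and Martinez. A consistent linear threshold function on $O(n)$ random examples has constant advantage (Blumer, Ehrenfeucht, Haussler & Warmuth, 1989). So, unless NP = RP, MIN FS with optimum $s$ cannot be approximated within $s^c(m+n)^{1-\varepsilon}$ for any fixed $c$ and $\varepsilon>0$, even with Boolean features.

Part 3 separates computation from information. There are at most $2^{O(s^2+s\log n)}$ functions of cost at most $s$ on the cube. Without a time bound, a private learner therefore reaches constant accuracy from $O(s^2+s\log n)$ examples (Kasiviswanathan, Lee, Nissim, Raskhodnikova & Smith, 2011).

Finally, we have not proved a lower bound on the number of examples for learners that are neither private nor limited in the size of their output. Such a learner may store whole examples, or recover the key from them. Applebaum, Barak and Xiao (2008) give obstacles to basing the hardness of unrestricted learning on NP-hardness. Blanc, Koch, Strassle and Tan (2025) obtain sample bounds of that kind for specially constructed classes, but their method does not appear to extend to sparse linear threshold functions.

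## References

Almuallim, H., & Dietterich, T. G. (1994). Learning Boolean concepts in the presence of many irrelevant features. *Artificial Intelligence*, **69**, 279–305.

Amaldi, E., & Kann, V. (1998). On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, **209**, 237–260.

Applebaum, B., Barak, B., & Xiao, D. (2008). On basing lower-bounds for learning on worst-case assumptions. *Proceedings of the 49th IEEE Symposium on Foundations of Computer Science*, 211–220.

Arora, S., Lund, C., Motwani, R., Sudan, M., & Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM*, **45**, 501–555.

Bellare, M., & Micciancio, D. (1997). A new paradigm for collision-free hashing: incrementality at reduced cost. *Proceedings of EUROCRYPT 1997*, 163–192.

Berinde, R., Gilbert, A. C., Indyk, P., Karloff, H., & Strauss, M. J. (2008). Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Proceedings of the 46th Allerton Conference*, 798–805.

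Blanc, G., Koch, C., Strassle, C., & Tan, L.-Y. (2025). Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1987). Occam's razor. *Information Processing Letters*, **24**, 377–380.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1989). Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, **36**, 929–965.

Bootle, J., Cerulli, A., Chaidos, P., Groth, J., & Petit, C. (2016). Efficient zero-knowledge arguments for arithmetic circuits in the discrete log setting. *Proceedings of EUROCRYPT 2016*, 327–357.

Damgård, I., & Thorbek, R. (2006). Linear integer secret sharing and distributed exponentiation. *Proceedings of Public Key Cryptography 2006*, 75–90.

Dinur, I., Kindler, G., Raz, R., & Safra, S. (2003). Approximating CVP to within almost-polynomial factors is NP-hard. *Combinatorica*, **23**, 205–243.

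Guruswami, V., Umans, C., & Vadhan, S. (2009). Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, **56**, article 20.

Hair, I. M., & Sahai, A. (2026). Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more. arXiv:2612.12869.

Hirahara, S. (2022). NP-hardness of learning programs and partial MCSP. *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science*, 968–979.

Kasiviswanathan, S. P., Lee, H. K., Nissim, K., Raskhodnikova, S., & Smith, A. (2011). What can we learn privately? *SIAM Journal on Computing*, **40**, 793–826.

Ko, K.-I. (1982). Some observations on the probabilistic algorithms and NP-hard problems. *Information Processing Letters*, **14**, 39–43.

Pitt, L., & Valiant, L. G. (1988). Computational limitations on learning from examples. *Journal of the ACM*, **35**, 965–984.

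Sherstov, A. A. (2011). The pattern matrix method. *SIAM Journal on Computing*, **40**, 1969–2000.

Shoup, V. (1990). New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, **54**, 435–447.

Van Horn, K. S., & Martinez, T. (1994). The minimum feature set problem. *Neural Networks*, **7**, 491–494.
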